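\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\PP}{{\bf P}}
\newcommand{\EE}{{\bf E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Extremal Indices of Gaussian Scores\\ in Branching Processes\\ with Heavy-Tailed Offspring Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a supercritical Galton--Watson process without extinction whose particles
have standard normal scores. Correlations are bounded by $r_k$ when the nearest common
ancestor is $k$ generations back. For $r_k=r^k$ and finite offspring variance, Lebedev
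showed that the generation maxima have extremal index one. We determine how far this
extends. For offspring laws with finite mean and $r_k=o(1/k)$ subject to a monotonicity
condition, we find a necessary and sufficient condition for all such scores to have index
one. The best possible moment condition on the offspring number $N$ is of order
$N\ln\ln N$ for geometric decay, and of order $N\sqrt{\ln N}$ for the whole class
$r_k=o(1/k)$. We construct a finite-mean process with autoregressive scores in which every
number in $[0,1]$ is the extremal index along a subsequence of generations. For
autoregressive scores and offspring tails asymptotic to $\lambda(\ln x)^{\alpha-1}/x$,
$\alpha>0$, the index conditional on the tree exists, as a limit in probability, and
equals $\prod_{k\ge1}(1-r^k)^\alpha$.
\end{abstract}

\section{Introduction}

Lebedev \cite{Leb15} extended the classical extremal index \cite[Section~3.7]{LLR} to
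series of random size in two ways. Let the variables $\xi_{n,i}$, $i\ge1$, have
distribution $F_n$, let $\nu_n\stackrel{P}{\to}\infty$, and
put\footnote{The signs $\vee$ and $\wedge$ stand for maximum and minimum, $\Phi$ is the
standard normal distribution function, $\bar\Phi=1-\Phi$, and
$\EE[X;A]=\EE X{\bf 1}_A$. Terms tending to zero in probability are written $o_P(1)$.}
$M_n=\vee_{i=1}^{\nu_n}\xi_{n,i}$. For $s\in(0,1)$ consider levels $u_n(s)$ such that
\begin{equation}\label{levels}
\EE F_n(u_n(s))^{\nu_n}\to s,\quad n\to\infty.
\end{equation}

\begin{definition}\label{def1}
If for every $s$ the levels \eqref{levels} can be chosen so that
$\PP(M_n\le u_n(s))$ has a limit $\psi(s)$, then $\psi$ is the \emph{extremal function}
of the system. When $\psi(s)=s^\theta$, the system has \emph{extremal index} $\theta$.
\end{definition}

\begin{definition}\label{def2}
The system has \emph{extremal index} $\theta$ if for every $s$ the levels
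\eqref{levels} can be chosen so that
$\PP(M_n\le u_n(s))-\EE F_n(u_n(s))^{\theta\nu_n}\to0$.
\end{definition}

One application in \cite[Section~4]{Leb15} is to biological populations. Let $\TT$ be a
Galton--Watson tree with one ancestor and generation sizes $Z_n$. Throughout, the
offspring number $N$ satisfies $N\ge1$ and $\mu=\EE N\in(1,\infty]$. The $n$th series
consists of the scores of the $\nu_n=Z_n$ particles of generation $n$. Given $\TT$, they
are jointly Gaussian with distribution $F_n=\Phi$. Two particles of a generation are at
\emph{distance} $k$ if their nearest common ancestor is $k$ generations back. Unless
otherwise stated, we fix a sequence $1>r_1\ge r_2\ge\ldots>0$.

\begin{definition}
The scores are \emph{dominated} if correlations at distance $k$ are at most $r_k$ in
absolute value, and \emph{hereditary} if they are equal to $r_k$.
\end{definition}

For $r_k=r^k$, hereditary scores are those of the stationary autoregression in which a
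child receives $\sqrt r$ times the score of its parent plus independent normal noise of
variance $1-r$.

Maxima of independent scores were studied in \cite{AV,Pakes}. The result closest to ours
is Lebedev's theorem that dominated scores have $\theta=1$ if $r_k=r^k$ and
$\EE N^2<\infty$; see \cite[Section~4]{Leb15} and the reference given there. His later
papers \cite{Leb19,Leb22} concern heavy-tailed scores with max-linear heredity.

For stationary Gaussian sequences, $\theta=1$ follows from Berman's condition that the
correlation at lag $j$ be $o(1/\ln j)$ \cite{Berman}. On an exponentially growing tree its
counterpart is $r_k=o(1/k)$. Sufficient conditions of this kind for general Gaussian arrays
are given in \cite{IRZZ}. In continuous time, extremal processes were found for variable
speed branching Brownian motion \cite{BH} and for branching Ornstein--Uhlenbeck processes
\cite{BBCM}, again with finite offspring variance. At the other end, \cite{RHRS} treats
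branching random walks whose offspring law has tail index less than one, and finds the
first-order growth of the maximum for Gaussian steps.

We ask how far the assumption $\EE N^2<\infty$ can be relaxed. For $\mu<\infty$ and
$r_k=o(1/k)$ with $kr_k$ nonincreasing up to a constant factor, we obtain an exact
criterion. If it holds, all dominated scores have $\theta=1$. If it fails, the hereditary
scores have no extremal index at all. For $r_k=r^k$ the criterion follows from
$\EE N\ln\ln(N+2)<\infty$, and from no weaker moment condition. The boundary thus lies well
beyond the Kesten--Stigum condition $\EE N\ln N<\infty$, but a finite mean is not enough.

The mechanism is the following. A score near $\sqrt{2\ln Z_n}$ typically owes a share $r_k$
of its value to ancestors at least $k$ generations back, and such an inheritance has
probability about $Z_n^{-r_k}$. Hence a group of far fewer than $Z_n^{r_k}$ ancestors does
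not contribute to the maximum, even if they are so prolific that a noticeable part of the
population descends from them. To make this precise we use the truncated second moment
method with localization of Brownian paths, which goes back to Bramson \cite{Bramson} and is
used for weakly correlated models in \cite{BH}. We combine it with a truncation of family
sizes at levels depending on the generation.

Section~\ref{sec2} contains the basic estimates. In Section~\ref{sec3} we derive the
criterion, the moment conditions and the counterexamples. In Section~\ref{sec4} we compute
the index, conditionally on the tree, for a class of laws with infinite mean.

\section{Basic Estimates for Generation Maxima}\label{sec2}

For $\tau>0$ put
$$
Q_n(\tau)=\PP(Z_n\bar\Phi(M_n)\ge\tau\mid\TT).
$$
For independent scores $Q_n(\tau)\to e^{-\tau}$.

We say that particles of generation $n-k$ have \emph{level} $k$, and call those of level
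$0$ \emph{leaves}. Choose nonrandom integers $K=K_n$, $1\le K<n$, and let $z=Z_{n-K}$.
Denote $m(x)=\EE[N;N\le x]$. If $z$ is so large that $m(z)>1$, define
$$
z_K=z,\qquad z_{k-1}=\sup\{x:\ x\le z_km(x)\},\quad k=K,\ldots,1.
$$
Since $m$ is nondecreasing and $m(x)=o(x)$, these numbers are finite and
\begin{equation}\label{rec}
z_{k-1}=z_km(z_{k-1})\ge m(z)z_k.
\end{equation}
Thus $z_k$ is a forecast of the size of level $k$. Put
$$
L=\ln z_0,\qquad
\delta=\sum_{k=1}^Kz_k\,\EE\Bigl(1\wedge\frac N{z_{k-1}}\Bigr)^2,\qquad
\Theta(c)=\prod_{k=1}^K\frac{m(z_{k-1}e^{-cLr_k})}{m(z_{k-1})},\quad c>0.
$$
The expectation here is over $N$ only, so all these quantities are functions of $n$ and
$Z_{n-K}$.

\begin{theorem}\label{th2.1}
Assume that almost surely, as $n\to\infty$,
\begin{equation}\label{cond}
z\to\infty,\qquad\delta\to0,\qquad m(z_0)/m(z)=O(1),\qquad Lr_{K+1}\to0.
\end{equation}
Then $Z_n/z_0\stackrel{P}{\to}1$, and for $\tau>0$ and $0<c_-<1<c_+$ the following holds.
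\begin{enumerate}[\rm(1)]
\item For hereditary scores,
$$
e^{-\tau\Theta(c_-)}-o_P(1)\le Q_n(\tau)\le e^{-\tau\Theta(c_+)}+o_P(1).
$$
\item For dominated scores the same is true with $1$ in place of $\Theta(c_-)$.
\item Let the scores be hereditary, and let $\Theta(c)\to\theta(c)$ a.s.\ for each $c$
near $1$, where $\theta(\cdot)$ is nonrandom and continuous. Then the number of $i\le Z_n$
with $Z_n\bar\Phi(\xi_{n,i})<\tau$ converges in distribution to the Poisson law with mean
$\tau\theta(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $Z_{n-K}=z$, the particles of level $K$ are the roots of a forest of $z$ independent
trees. By bounded convergence, we may argue conditionally and regard $z$ as a nonrandom
sequence satisfying \eqref{cond}. Define $u$ by $z_0\bar\Phi(u)=\tau$, so that $u^2\sim2L$,
and call a score greater than $u$ an \emph{exceedance}. Once
$Z_n/z_0\stackrel{P}{\to}1$ is proved, we may use the level $u$ in all three assertions.
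Indeed, given $\TT$, the mean number of scores between $u$ and $\bar\Phi^{-1}(\tau/Z_n)$ is
$\tau|Z_n/z_0-1|$.

\emph{Step 1. Pruning.}
For $1\le k\le K$, make childless every particle of level $k$ having more than $z_{k-1}$
children. Let $S_k$ be the size of level $k$ in the pruned forest. By \eqref{rec},
$\EE S_k=z_k$ and
$$
{\rm Var}\frac{S_{k-1}}{z_{k-1}}\le{\rm Var}\frac{S_k}{z_k}
+\frac{z_k}{z_{k-1}^2}\EE[N^2;N\le z_{k-1}].
$$
Hence ${\rm Var}(S_0/z_0)\le\delta$. Pruning changes the forest with probability at most
$\sum_kz_k\PP(N>z_{k-1})\le\delta$, so $Z_n/z_0\stackrel{P}{\to}1$. If $\zeta_i$ is the
number of leaves in the $i$th pruned tree, then
\begin{equation}\label{sq}
\EE\sum_{i=1}^z\zeta_i^2\le(\delta+1/z)z_0^2=o(z_0^2).
\end{equation}

We shall need two bounds, valid for $0<y\le1$ with a constant $C_0$:
\begin{align}
\sum_{k=1}^K\frac{z_k}{z_{k-1}^2}\EE[N^2;N\le yz_{k-1}]&\le\delta\wedge C_0y,\label{s1}\\
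\sum_{k=1}^Kz_k\PP(yz_{k-1}<N\le z_{k-1})&\le\delta y^{-2}\wedge C_0y^{-1}.\label{s2}
\end{align}
The bounds involving $\delta$ follow from its definition. For the others, use
$z_k\le z_{k-1}/m(z)$ and sum over $k$ under the expectation, on the event $N\le z_0$. By
\eqref{rec},
$$
\sum_{k:\,z_{k-1}\ge N/y}\frac{N^2}{z_{k-1}}\le\frac{Ny}{1-1/m(z)},\qquad
\sum_{k:\,z_{k-1}<N/y}z_{k-1}\le\frac{N/y}{1-1/m(z)}.
$$
Thus any upper bound for $m(z_0)/(m(z)-1)$ can serve as $C_0$.

\emph{Step 2. Separation of the trees.}
Put $r_0=1$. Give each particle of level $k<n$ an independent piece of Brownian motion on
$[r_{k+1},r_k]$, and give the initial particle a piece on $[0,r_n]$. Joining the pieces along
the ancestral line of a leaf $v$, we get a Brownian motion $B_v$ on $[0,1]$. The paths of two
leaves at distance $k$ coincide up to time $r_k$ and have independent increments afterwards.
So the $B_v(1)$ are hereditary scores.

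Now resample the paths on $[0,r_{K+1}]$, independently for each of the $z$ trees. The old
score $\xi$ and the new score $\xi'$ of a leaf have correlation $1-r_{K+1}=1-o(u^{-2})$.
Given $\xi>u$, the variable $u(\xi-u)$ is asymptotically standard exponential, while
$u(\xi'-\xi)\stackrel{P}{\to}0$. Therefore $\PP(\xi>u\ge\xi')=o(\bar\Phi(u))$, and by symmetry
the set of exceedances changes with conditional probability $o_P(1)$ given $\TT$. In proving
(1) and (3) we may thus work with the pruned forest and independent trees.

Let $p_i$ be the probability of an exceedance in the $i$th tree given its shape, and let $U$ be
the number of trees with an exceedance. Since $p_i\le\tau\zeta_i/z_0$, \eqref{sq} gives
$\EE\sum p_i^2\to0$. The $p_i$ are independent, so the conditional probability of no
exceedance is
\begin{equation}\label{prod}
\prod_{i=1}^z(1-p_i)=e^{-\EE U}+o_P(1).
\end{equation}

\emph{Step 3. Regular paths and light leaves.}
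Fix $A>0$ and $0<\eps<(1-r_1)/2$ with $c_-<1-3\eps$ and $1+3\eps<c_+$. Call a leaf
\emph{regular} if
$$
|B_v(t)-tu|\le\eps tu+A/u,\quad0\le t\le1.
$$
Write $B_v(t)=tB_v(1)+B^0(t)$, where $B^0$ is a Brownian bridge independent of $B_v(1)$.
Given $B_v(1)>u$, the event $B_v(1)>u+A/(2u)$ has probability at most $e^{-A/2}$. The bridge
crosses a line $x+yt$ with $x,y>0$ with probability $e^{-2x(x+y)}$. Taking $x=A/(2u)$ and
$y=\eps u$, we obtain
\begin{equation}\label{irr}
\PP(v\text{ is not regular}\mid B_v(1)>u)\le\eta:=3e^{-\eps A}.
\end{equation}
Call a leaf \emph{$c$-light} if, for each $1\le k\le K$, its ancestor of level $k$ has at most
$z_{k-1}e^{-cLr_k}$ children. By \eqref{rec}, the mean number of $c$-light leaves is
$z_0\Theta(c)$.

\emph{Step 4. A lower bound for $\EE U$.}
Let $X$ count the exceedances at regular $c_+$-light leaves, and let $X_2$ count the ordered
pairs of distinct such exceedances lying in one tree. Then $U\ge X-X_2$, and
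$\EE X\ge\tau\Theta(c_+)-\tau\eta$ by \eqref{irr}.

Consider leaves $v,v'$ at distance $k$. Given a regular path $B_v$, the probability of an
exceedance at $v'$ is at most $\bar\Phi(w)$, where
$$
w=\frac{(1-r_k)u-\eps r_ku-A/u}{\sqrt{1-r_k}}.
$$
For large $n$ and all $k$ we have $w\ge(1-r_1)u/2$ and $w^2\ge u^2-(1+2\eps)r_ku^2-2A$. The
usual asymptotics of the normal tail give
$\bar\Phi(w)\le C_1\bar\Phi(u)e^{(1+3\eps)Lr_k}$, where $C_1$ depends only on $A$ and $r_1$.
The mean number of ordered pairs of $c_+$-light leaves at distance $k$ is at most
$$
z_k\,\EE[N^2;N\le z_{k-1}e^{-c_+Lr_k}]\,(z_0/z_{k-1})^2.
$$
Grouping the levels $k$ by the value of $l=\lfloor Lr_k\rfloor$ and using \eqref{s1}, we get
$$
\EE X_2\le C_1\tau^2\sum_{l=0}^\infty e^{(1+3\eps)(l+1)}
\bigl(\delta\wedge C_0e^{-c_+l}\bigr)\to0
$$
by dominated convergence.

\emph{Step 5. An upper bound for $\EE U$.}
Let $X'$ count the exceedances at leaves that are $c_-$-light or not regular. Then
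$\EE X'\le\tau\Theta(c_-)+\tau\eta$. Any other exceedance has an ancestor, of some level
$k\le K$, with more than $z_{k-1}e^{-c_-Lr_k}$ children and with
$B(r_k)\ge(1-\eps)r_ku-A/u$. Let $H$ count all particles of the pruned forest with these two
properties, so that $U\le X'+H$.

The two properties are independent. By Markov's inequality for $e^{uB(r_k)}$, the second has
probability at most $e^{A-(1-2\eps)r_ku^2/2}\le e^{A-(1-3\eps)Lr_k}$ for large $n$. The same
grouping and \eqref{s2} give
$$
\EE H\le e^A\sum_{l=0}^\infty e^{-(1-3\eps)l}
\bigl(\delta e^{2c_-(l+1)}\wedge C_0e^{c_-(l+1)}\bigr)\to0.
$$
Since $A$ is arbitrary, Steps 4 and 5 show that
\begin{equation}\label{EU}
\tau\Theta(c_+)-o(1)\le\EE U\le\tau\Theta(c_-)+o(1).
\end{equation}
With \eqref{prod}, this proves (1).

Next, $X\le X'$, and if $H=X_2=0$ and $X=X'$, then the total number of exceedances equals $U$.
So it differs from $U$ with probability at most
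$\tau(\Theta(c_-)-\Theta(c_+))+2\tau\eta+o(1)$. The variable $U$ is binomial with
$z\to\infty$ trials. Letting $A\to\infty$ and $c_\pm\to1$, we obtain (3) from \eqref{EU}.

\emph{Step 6. Dominated scores.}
By Slepian's inequality, $\PP(M_n\le u\mid\TT)$ does not decrease when the correlations
increase. Hence the upper bound in (2) follows from (1).

For the lower bound, let $\rho_{ij}$ be the correlations and $\phi_t$ the standard bivariate
normal density with correlation $t$. The derivative of $\PP(M_n\le u\mid\TT)$ with respect to
$\rho_{ij}$ lies between $0$ and $\phi_{\rho_{ij}}(u,u)$; see the proof of
\cite[Theorem~4.2.1]{LLR}. Linear interpolation from the identity matrix gives
$$
\PP(M_n\le u\mid\TT)\ge\Phi(u)^{Z_n}-\sum_{i<j:\ \rho_{ij}<0}\ \int_{\rho_{ij}}^0\phi_t(u,u)\,dt.
$$
Each integral is at most $\int_{-1}^0\phi_t(u,u)\,dt=\bar\Phi(u)^2$, so pairs within one tree
contribute $o_P(1)$ by \eqref{sq}. For the other pairs the integral is $O(r_{K+1}e^{-u^2})$.
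Since $z_0e^{-u^2/2}=O(u)$ and $u^2r_{K+1}\to0$, they also contribute $o_P(1)$. Finally,
$\Phi(u)^{Z_n}\stackrel{P}{\to}e^{-\tau}$.
\end{proof}

\section{Processes with Finite Mean}\label{sec3}

In this section $\mu<\infty$, and for some constant $a\ge1$
\begin{equation}\label{R}
kr_k\to0,\qquad kr_k\le a\,jr_j\quad\text{for all }k\ge j.
\end{equation}
This covers $r_k=r^k$ and $r_k=rk^{-p}$, where $0<r<1$ and $p>1$. Introduce the probability
measure $\pi(I)=\mu^{-1}\EE[N;\ln N\in I]$ and the functions
$$
\kappa(t)=\#\{k\ge1:\ k\le tr_k\},\qquad
\Delta(t)=\sum_{k=1}^{\kappa(t)}\pi\bigl((1-r_k)t,\,t\bigr].
$$
The function $\kappa$ is nondecreasing, tends to infinity, and satisfies
$\kappa(t)\le\sqrt{at}$.

\begin{theorem}\label{th3.1}
Let $\mu<\infty$, and let \eqref{R} hold.
\begin{enumerate}[\rm(1)]
\item If $\Delta(t)\to0$ as $t\to\infty$, then every system of dominated scores has extremal
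index $1$ in the sense of both definitions.
\item Otherwise the system of hereditary scores has no extremal function, and no extremal
index in the sense of either definition.
\end{enumerate}
\end{theorem}

We first specialize Theorem~\ref{th2.1}. By the Seneta--Heyde theorem
\cite[Section~I.10]{AN}, there are constants $b_n$ with $b_{n+1}/b_n\to\mu$ such that
$Z_n/b_n\to W$ a.s. Here $0<W<\infty$ a.s., because extinction is impossible. Take
$K=\lfloor n/2\rfloor$ and write $h=\ln\mu$. Almost surely $m(z)\to\mu$, so \eqref{rec} gives
$L\sim nh$ and $\ln z\sim L/2$. In particular, $Lr_{K+1}\to0$. Summing geometric series, we
also find
$$
\delta\le\EE\sum_{k=1}^K\Bigl(z_{k-1}\wedge\frac{N^2}{z_{k-1}}\Bigr)
=O\bigl(\EE(N\wedge N^2/z)\bigr)\to0.
$$
Thus \eqref{cond} holds, and
\begin{equation}\label{tight}
L-\ln b_n\stackrel{P}{\to}\ln W.
\end{equation}

Condition \eqref{levels} is equivalent to $b_n\bar\Phi(u_n(s))\to\sigma$, where $\sigma>0$ is
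defined by $\EE e^{-\sigma W}=s$. For any such levels and any $\theta\ge0$,
\begin{equation}\label{ind}
\EE\Phi(u_n(s))^{\theta Z_n}\to\EE e^{-\theta\sigma W}.
\end{equation}
Further, $\PP(M_n\le u_n(s))=\EE Q_n(Z_n\bar\Phi(u_n(s)))$. Since $Q_n$ is monotone, the bounds
of Theorem~\ref{th2.1} are uniform in $\tau$ on compact subsets of $(0,\infty)$. Hence for
hereditary scores
\begin{equation}\label{ann}
\EE e^{-\sigma W\Theta(c_-)}-o(1)\le\PP(M_n\le u_n(s))\le\EE e^{-\sigma W\Theta(c_+)}+o(1).
\end{equation}
For dominated scores the left-hand side is replaced by $s-o(1)$.

Put $d_k=L-\ln z_{k-1}$. Then $d_1=0$, and $h/2\le d_{k+1}-d_k\le h$ for large $n$. For
$0<c<1/r_1$ let
$$
I_k(c)=(L-d_k-cLr_k,\ L-d_k],\qquad\Lambda(c)=\sum_{k=1}^K\pi(I_k(c)).
$$
We have $d_k\le kh\wedge(L-\ln z)$ and $r_k\to0$. So there is a constant $\gamma=\gamma(c)>0$
such that for large $n$ all these intervals lie in $(\gamma L,L]$. The $k$th factor of
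$\Theta(c)$ equals $1-\pi(I_k(c))/\pi[0,L-d_k]$, and therefore
\begin{equation}\label{TL}
-\ln\Theta(c)=(1+o(1))\Lambda(c)\quad\text{a.s.}
\end{equation}
It remains to compare $\Lambda$ with $\Delta$.

\begin{lemma}\label{lem3.1}
Almost surely the following holds for large $n$.
\begin{enumerate}[\rm(1)]
\item If $1<c<1/r_1$, then $\Lambda(c)\le C\Delta(L)+C\pi(\gamma L,\infty)$, where $C$ depends
only on $a$, $c$ and $h$.
\item If $\kappa(t)/4\le L-t\le\kappa(t)$, then
$\Lambda(1/2)\ge\beta\Delta(t)-\pi((1-r_1)t,\infty)$, where $\beta=1/(4(a\vee h))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j_t(y)$ be the number of $k\le\kappa(t)$ with $0\le t-y<tr_k$. These $k$ form an initial
segment of the positive integers, and $\Delta(t)=\int j_t\,d\pi$.

(1) Fix $y\in(\gamma L,L]$, and put $D=L-y$ and $j=j_L(y)+1$. Then $Lr_j\le j\vee D$. It
suffices to show that $y\in I_k(c)$, that is,
\begin{equation}\label{hit}
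D-cLr_k<d_k\le D,
\end{equation}
for at most $Cj$ values of $k$. If $D\le j$, the right inequality leaves at most $1+2j/h$
values. Let $D>j$, and suppose that $k\ge2acj$ satisfies \eqref{hit}. By \eqref{R},
$$
cLr_k\le acjD/k\le D/2.
$$
Hence $kh\ge d_k>D/2$, and the same estimate now gives $cLr_k\le2achj$. So $d_k$ lies in
$(D-2achj,D]$, which leaves at most $1+4acj$ values of $k\ge2acj$.

(2) Suppose that $j=j_t(y)\ge1$. Then $tr_j>t-y\ge0$ and $tr_j\ge\kappa(t)$. Let
$k\le\beta j$; note that $k\le\sqrt{aL}\le K$. We have
$L-d_k\ge L-\kappa(t)/4\ge t\ge y$. By \eqref{R}, $r_k\ge4r_j$, so
$$
Lr_k/2\ge2tr_j>\kappa(t)+t-y\ge L-y.
$$
Thus $y\in I_k(1/2)$ for at least $\beta j-1$ values of $k$. Integrate over
$y\in((1-r_1)t,t]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3.1}]
Fix $c_+\in(1,1/r_1)$.

(1) Lemma~\ref{lem3.1} and \eqref{TL} give $\Theta(c_+)\to1$. By \eqref{ann},
$\PP(M_n\le u_n(s))\to s$, which means that both indices equal $1$.

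(2) Take $t_i\to\infty$ with $\Delta(t_i)\ge\eps_0>0$. The increments of $\ln b_n$ are bounded,
so we can choose $n_i$ with $\ln b_{n_i}=t_i+\kappa(t_i)/2+O(1)$. By \eqref{tight}, part (2) of
the lemma applies with probability tending to one. From \eqref{TL} and \eqref{ann} we get
\begin{equation}\label{bad}
\liminf_{i\to\infty}\PP(M_{n_i}\le u_{n_i}(s))\ge\EE\exp\{-e^{-\beta\eps_0}\sigma W\}>s.
\end{equation}

We next show that along another subsequence the limit is $s$. Let $T=2^i$,
$\kappa_i=\kappa(3T)$ and $J_i=((1-r_1)T/2,\,3T]$. For $t\in[T,2T]$ put
$$
\Delta_i^*(t)=\sum_{k=1}^{\kappa_i}\pi\bigl(J_i\cap[t-6Tr_k,\,t+6Tr_k]\bigr).
$$
We have $\kappa_i\le3Tr_k$ for $k\le\kappa_i$, and $\kappa_i\le T/2$ for large $i$. Hence
$\Delta(t')\le\Delta_i^*(t)$ whenever $|t'-t|\le\kappa_i$. Since $r_k\le a/k$,
$$
\frac1T\int_T^{2T}\Delta_i^*(t)\,dt\le12\,\pi(J_i)\sum_{k=1}^{\kappa_i}r_k=O(i\pi(J_i)).
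$$
The intervals $J_i$ have bounded overlap. So $\sum_i\pi(J_i)<\infty$, and
$\liminf_i i\pi(J_i)=0$. Along a subsequence of indices $i$ we can therefore choose
$t_i'\in[2^i,2^{i+1}]$ with $\Delta_i^*(t_i')\to0$, and then $n_i'$ with
$\ln b_{n_i'}=t_i'+O(1)$. By \eqref{tight}, $\Delta(L)\stackrel{P}{\to}0$ along $n_i'$. As in
(1), it follows that
\begin{equation}\label{good}
\PP(M_{n_i'}\le u_{n_i'}(s))\to s.
\end{equation}

Thus $\PP(M_n\le u_n(s))$ diverges for every choice of the levels \eqref{levels}. This excludes
an extremal function and, by \eqref{ind}, an index in the sense of Definition~\ref{def2}.
\end{proof}

The criterion identifies the best possible moment condition.

\begin{corollary}\label{cor3.1}
Let \eqref{R} hold.
\begin{enumerate}[\rm(1)]
\item If $\EE N\kappa(\ln N)<\infty$, then every system of dominated scores has extremal index
$1$ in the sense of both definitions.
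\item Let $f\ge0$ satisfy $\liminf_{j\to\infty}f(j)/\kappa(\ln j)=0$ along the integers. Then
there is an offspring law with $\mu<\infty$ and $\EE Nf(N)<\infty$ for which the hereditary
scores have no extremal index. Moreover, $\PP(M_n\le u_n(s))$ tends to $1$ along one
subsequence and to $s$ along another, for all $s\in(0,1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Put $t'=(1-r_1)t$ and $k'=\kappa(t')+1$. If $k\ge k'$ and $k\le tr_k$, then
$k\le tr_{k'}<k'/(1-r_1)$. Hence $\kappa(t)\le k'/(1-r_1)$, and
$$
\Delta(t)\le\kappa(t)\,\pi(t',\infty)\le\frac1{1-r_1}\int_{(t',\infty)}(\kappa+1)\,d\pi\to0.
$$

(2) Choose integers $2\le j_1<j_2<\ldots$ such that the numbers $t_i=\ln j_i$ satisfy
$t_{i+1}/t_i\to\infty$ and $1+f(j_i)\le4^{-i}\kappa(t_i)$. Let
\begin{equation}\label{law}
\PP(N=j_i)=\frac{2^i}{j_i\kappa(t_i)},\quad i\ge1,
\end{equation}
and put the remaining mass at $1$. Then $\EE N(1+f(N))<\infty$, while
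$\Delta(t_i)\ge\kappa(t_i)\pi\{t_i\}=2^i/\mu$. So \eqref{bad} holds with arbitrarily large
$\eps_0$, and \eqref{good} holds as well.
\end{proof}

For $r_k=rk^{-p}$, $p>1$, the condition is $\EE N(\ln N)^{1/(p+1)}<\infty$. The limiting
exponent $1/2$ serves for the whole Berman class, with no monotonicity assumption.

\begin{corollary}\label{cor3.2}
\strut
\begin{enumerate}[\rm(1)]
\item Let $\EE N\sqrt{\ln N}<\infty$. For any sequence $r_k\in[0,1)$ with $kr_k\to0$, every
system of dominated scores has extremal index $1$ in the sense of both definitions.
\item Let $f\ge0$ and $\liminf_{j\to\infty}f(j)/\sqrt{\ln j}=0$. Then there are a sequence
satisfying \eqref{R} and an offspring law with $\mu<\infty$ and $\EE Nf(N)<\infty$ for which
the hereditary scores have no extremal index.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Take $\sup_kr_k<\bar r<1$ and replace $r_k$ by its majorant
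$\bar r\wedge k^{-1}\sup_{j\ge k}(jr_j+1/j)$. The majorant is positive and nonincreasing, and
its product with $k$ eventually decreases to zero. So it satisfies \eqref{R}. Now use
$\kappa(t)\le\sqrt{at}$ and Corollary~\ref{cor3.1}.

(2) Choose integers $1=j_0<j_1<\ldots$ with $\ln j_i\ge16^i$ and
$f(j_i)\le4^{-i}\sqrt{\ln j_i}$ for $i\ge1$. Put $r_k=4^{-i}/k$ for
$\ln j_{i-1}<k\le\ln j_i$. Then \eqref{R} holds and
$\kappa(\ln j_i)\ge\lfloor2^{-i}\sqrt{\ln j_i}\rfloor$. Hence $f(j_i)/\kappa(\ln j_i)\to0$, and
Corollary~\ref{cor3.1} applies.
\end{proof}

\begin{example}\label{ex3.1}\textbf{All indices in one process.}
Let $r_k=r^k$, as in \cite{Leb15}. Then $\kappa(t)\sim\ln t/\ln(1/r)$. By
Corollary~\ref{cor3.1}, finite variance can be replaced by
$$
\EE N\ln\ln(N+2)<\infty,
$$
and $\ln\ln$ cannot be replaced by any function of smaller order.

Take autoregressive scores and any law of the form \eqref{law}. We claim that \emph{every}
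$\theta\in[0,1]$ is the extremal index, in the sense of Definition~\ref{def2}, along a nonrandom
subsequence of generations. The values $0$ and $1$ are given by Corollary~\ref{cor3.1}.

Let $\theta=e^{-\omega}$, $\omega>0$. The masses $q_i=\pi\{t_i\}$ satisfy $q_i\to0$ and
$q_i\ln t_i\to\infty$. Hence $k_i=\lfloor\omega/q_i\rfloor$ tends to infinity and is
$o(\ln t_i)$. Choose $n_i$ with $\ln b_{n_i}=t_i(1+r^{k_i})+O(1)$. By \eqref{tight}, along this
subsequence we have, in probability,
$$
L\sim t_i,\qquad D:=L-t_i\sim Lr^{k_i}=L^{1-o(1)}.
$$
With probability tending to one, $t_i$ is the only atom of $\pi$ in $(\gamma L,L]$. It belongs
to $I_k(c)$ exactly when $0\le D-d_k<cLr^k$. For $k\le\ln^2L$ we have $d_k=o(D)$, so there are
$k_i+O(1)$ such $k$. For $k>\ln^2L$ we have $cLr^k=o(1)$, so there is at most one more.
Consequently,
$$
\Lambda(c)=q_i(k_i+O(1))\stackrel{P}{\to}\omega,\quad0<c<1/r.
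$$
By \eqref{TL} and \eqref{ann}, $\PP(M_{n_i}\le u_{n_i}(s))\to\EE e^{-\theta\sigma W}$. In view of
\eqref{ind}, this proves the claim.
\end{example}

\section{Processes with Infinite Mean}\label{sec4}

The laws \eqref{law} are very irregular. For summable $r_k$ some irregularity is unavoidable.
Indeed, for $x'<x$,
\begin{equation}\label{inc}
m(x)-m(x')\le x'\PP(N>x')+\int_{x'}^x\PP(N>y)\,dy.
\end{equation}
If $\mu<\infty$ and $\PP(N>x)=O(1/(x\ln x))$, then the $k$th term of $\Delta(t)$ tends to zero
and is $O(r_k+1/t)$ uniformly in $k$. So $\Delta(t)\to0$ whenever $\sum r_k<\infty$. For
slightly heavier regular tails the mean is infinite and a nontrivial index appears. The
Seneta--Heyde theorem no longer applies, so we condition on the tree.

\begin{theorem}\label{th4.1}
Let $\PP(N>x)\sim\lambda(\ln x)^{\alpha-1}/x$ as $x\to\infty$, where $\lambda,\alpha>0$, and
let $r_k=O(k^{-p})$ for some $p>1$. Then for hereditary scores and every $\tau>0$,
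$$
Q_n(\tau)\stackrel{P}{\to}e^{-\theta\tau},\qquad\theta=\prod_{k=1}^\infty(1-r_k)^\alpha\in(0,1).
$$
The number of $i\le Z_n$ with $Z_n\bar\Phi(\xi_{n,i})<\tau$ converges in distribution to the
Poisson law with mean $\theta\tau$.
\end{theorem}

\begin{proof}
Integration of the tail gives
\begin{equation}\label{trunc}
m(x)\sim\EE(N\wedge x)\sim\frac\lambda\alpha(\ln x)^\alpha,\qquad
\EE(N\wedge x)^2\sim2\lambda x(\ln x)^{\alpha-1}.
\end{equation}
We first show that almost surely
\begin{equation}\label{growth}
n^{-1}\ln Z_n\to\infty,\qquad\ln Z_n=O(n\ln n).
\end{equation}
The first relation follows by comparison with processes having offspring number $N\wedge j$,
whose means are finite and arbitrarily large. For the second, put $y_n=n+\ln Z_n$ and
$x=Z_ny_n^{\alpha+2}$. If $Z_{n+1}>x$, then the family sizes truncated at $x$ add up to at
least $x$. By Markov's inequality and \eqref{trunc},
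$$
\PP(Z_{n+1}>x\mid Z_n)\le Z_n\EE(N\wedge x)/x=O(y_n^{-2})=O(n^{-2}).
$$
By the Borel--Cantelli lemma, $y_{n+1}\le y_n+1+(\alpha+2)\ln y_n$ for large $n$. This gives
first $\sqrt{y_{n+1}}\le\sqrt{y_n}+1$, so that $y_n=O(n^2)$, and then $y_n=O(n\ln n)$.

Take $K=\lfloor n^q\rfloor$ with $1/p<q<1$. By \eqref{growth}, $K\le L^q$ for large $n$. By
\eqref{rec},
$$
0\le L-\ln z\le K\ln m(z_0)=O(K\ln L)=o(L).
$$
Hence $\ln z_k\sim L$ uniformly in $k$. From \eqref{trunc} and \eqref{growth} we obtain
$$
m(z_0)\sim m(z),\qquad
\delta=\sum_{k=1}^K\frac{\EE(N\wedge z_{k-1})^2}{z_{k-1}m(z_{k-1})}=O(K/L),\qquad
Lr_{K+1}=O(n^{1-pq}\ln n).
$$
Thus \eqref{cond} holds.

Let $0<c<1/r_1$. For fixed $k$, the $k$th factor of $\Theta(c)$ tends to $(1-cr_k)^\alpha$ by
\eqref{trunc}. By \eqref{inc}, it differs from $1$ by $O(r_k+1/L)$ uniformly in $k\le K$. Since
$\sum r_k<\infty$ and $K/L\to0$, we conclude that
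$$
\Theta(c)\to\prod_{k=1}^\infty(1-cr_k)^\alpha\quad\text{a.s.}
$$
The limit is continuous in $c$. Both assertions follow from Theorem~\ref{th2.1} on letting
$c_\pm\to1$.
\end{proof}

For a fixed tree the series sizes are nonrandom, and both definitions of the index reduce to
$Q_n(\tau)\to e^{-\theta\tau}$. Theorem~\ref{th4.1} gives this relation in probability, and hence
for almost every tree along a suitable subsequence.

Although $\theta<1$, the limiting number of exceedances is Poisson, so no clusters are seen in
the limit. The missing part $(1-\theta)\tau$ of the mean number of exceedances is carried by
events of vanishing probability. A stationary sequence with this property was constructed by
Smith \cite{Smith}; here it arises from ordinary autoregression.

\begin{example}\label{ex4.1}\textbf{Euler's function.}
Let $\PP(N=j)=1/(j(j+1))$, $j\ge1$, and let the scores be autoregressive with $r_k=r^k$. Then
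$\alpha=1$, and
$$
\theta=(1-r)(1-r^2)(1-r^3)\cdots.
$$
For $r=1/2$ we get $\theta\approx0.2888$. As $r$ runs over $(0,1)$, so does $\theta$, whereas on a
tree with finite offspring variance the same scores always have $\theta=1$.
\end{example}

\section{Conclusion}

For Galton--Watson processes with finite mean and no extinction, and for correlation bounds
satisfying \eqref{R}, we have found exactly when all dominated Gaussian scores have extremal
index one. The best moment condition is of order $N\ln\ln N$ for geometric decay and of order
$N\sqrt{\ln N}$ for the Berman class. When the criterion fails, a single process can exhibit
every index in $[0,1]$ along subsequences.

For infinite mean we have treated only tails asymptotic to $\lambda(\ln x)^{\alpha-1}/x$, and
only conditionally on the tree. A criterion for general offspring laws with infinite mean remains
to be found.

\begin{thebibliography}{99}

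\bibitem{Leb15}
A.~V. Lebedev, Extremal indices in a series scheme and their applications,
\emph{Inform. Primen.} \textbf{9}:3 (2015), 39--54. English translation: arXiv:2009.09469.

\bibitem{LLR}
M.~R. Leadbetter, G.~Lindgren, and H.~Rootz\'en, \emph{Extremes and Related Properties of Random
Sequences and Processes}, Springer, 1983.

\bibitem{AV}
B.~C. Arnold and J.~A. Villase\~nor, The tallest man in the world, in \emph{Statistical Theory and
Applications: Papers in Honor of Herbert A. David}, Springer, 1996, 81--88.

\bibitem{Pakes}
A.~G. Pakes, Extreme order statistics on Galton--Watson trees, \emph{Metrika} \textbf{47} (1998),
95--117.

\bibitem{Leb19}
A.~V. Lebedev, Multivariate extremes of random scores of particles in branching processes with
max-linear inheritance, \emph{Math. Notes} \textbf{105} (2019), 376--384.

\bibitem{Leb22}
A.~V. Lebedev, Records and increases of multivariate extremes of random particle scores in
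supercritical branching processes with max-linear heredity, \emph{Teor. Veroyatnost. i Primenen.}
\textbf{67}:2 (2022), 384--395.

\bibitem{Berman}
S.~M. Berman, Limit theorems for the maximum term in stationary sequences, \emph{Ann. Math.
Statist.} \textbf{35} (1964), 502--516.

\bibitem{IRZZ}
M.~Isaev, I.~Rodionov, R.-R. Zhang, and M.~Zhukovskii, Extremal independence in discrete random
systems, arXiv:2105.04917.

\bibitem{BH}
A.~Bovier and L.~Hartung, Variable speed branching Brownian motion 1. Extremal processes in the
weak correlation regime, \emph{ALEA} \textbf{12} (2015), 261--291.

\bibitem{BBCM}
J.~Berestycki, \'E.~Brunet, A.~Cortines, and B.~Mallein, A simple backward construction of
branching Brownian motion with large displacement and applications, arXiv:1810.05809.

\bibitem{RHRS}
S.~Ray, R.~S. Hazra, P.~Roy, and P.~Soulier, Branching random walk with infinite progeny mean: a
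tale of two tails, arXiv:1909.08948.

\bibitem{Bramson}
M.~D. Bramson, Maximal displacement of branching Brownian motion, \emph{Comm. Pure Appl. Math.}
\textbf{31} (1978), 531--581.

\bibitem{AN}
K.~B. Athreya and P.~E. Ney, \emph{Branching Processes}, Springer, 1972.

\bibitem{Smith}
R.~L. Smith, A counterexample concerning the extremal index, \emph{Adv. Appl. Probab.}
\textbf{20} (1988), 681--683.

\end{thebibliography}

\end{document}
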